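# Exploratory Machine Learning with Shared Costly Features: The Minimax Budget and the Price of Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploratory machine learning buys candidate features under a budget in order to improve a classifier with rejection. Its existing guarantees cover the choice of one feature at unit cost. This paper studies the choice of an $\varepsilon$-best model, with confidence $1-\delta$, among $M$ given models that read overlapping sets of features. Suppose that feature $i$ costs $c_i$ per example and is read by $d_i$ models. Fix the rejection cost and let $\varepsilon,\delta$ be small. For every family of feature sets and every cost vector, the optimal budget, in the worst case over models and distributions, is
$$\Theta\Big(\varepsilon^{-2}\sum_i c_i\log(d_i/\delta)\Big).$$
We also find the leading constant as $\varepsilon,\delta\to0$ when the terms $\log d_i$ dominate. Finally, at constant confidence, we determine up to constants the worst-case price of buying in $r$ rounds, for every $r$. It is $\Theta((\log M)^{1/r})$ for fixed $r$, and it is bounded exactly when $r=\Omega(\log\log M)$. The lower bounds use vector-valued features.

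## 1. Introduction

This paper asks how often a costly feature has to be measured when several candidate models depend on it. Consider a clinic with an archive of diagnosed patients and a long list of proposed diagnostic rules. A few rules need an expensive assay, hundreds need a routine blood test, and most need several tests at once. The clinic pays to run a test on an archived specimen, and the result then serves every rule that uses it. How many assays must it order to find a nearly best rule?

The question comes from the *exploratory machine learning* (ExML) framework of Zhao, Shan, Zhang and Zhou [1]. Their learner suspects that a class is hidden in its training data, and buys new features to obtain a better rejection model. They analyse the selection of one out of $K$ unit-cost features. They propose two rules for unequal costs without guarantees, and leave the selection of several features to future work.

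Two strategies are immediate. Measuring every feature on every sampled example costs about $\varepsilon^{-2}\sum_i c_i\log M$, so the assay is charged for rules that never use it. Evaluating each rule on its own $\varepsilon^{-2}$ examples costs $\varepsilon^{-2}\sum_i c_id_i$, so the blood test is paid for hundreds of times.

We show that the right charge for feature $i$ is $\log d_i$. The following results concern finite lists of models, a fixed rejection cost and small $\varepsilon,\delta$. Budgets are worst-case over the models that have the given feature sets.

- **Unlimited rounds.** The budget is $\Theta(\varepsilon^{-2}\sum_i c_i\log(d_i/\delta))$. The pattern of overlaps matters only through the degrees $d_i$. When their contribution dominates, this holds for the leading constant as well (Theorem 1).
- **One round.** The leading term is given by a convex program. For single features it is the total cost times the entropy of the normalised costs. In one round, both cost rules of [1] can lose unbounded factors (Theorem 2).
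- **Limited rounds.** At constant confidence, the worst-case price of $r$ rounds is
$$\Theta\!\left(\frac{(\log M)^{1/r}}{\min\{r,\;1+(\log\log M)/r\}}\right)$$
(Theorem 3). Shared features can thus force $\Omega(\log\log M)$ rounds on a budget-optimal learner. For unshared unit-cost features, $O(\log^*M)$ rounds are known to suffice [13, 14].

## 2. ExML with Shared Features

### 2.1. From Single Features to Panels

In [1], each feature acts as one arm of a bandit. This description fails when a model reads several features, which we call its *panel*. A purchase may be useless until the rest of a panel has been bought on the same example. It may also complete many panels at once. Discarding half of the models may therefore save nothing, because the other half can still read every feature.

### 2.2. Problem Formulation

**Training table.** There is an unlimited table of i.i.d. rows $(\hat x,y,a_1,\dots,a_K)$ with $y\in\{\pm1\}$. The base features $\hat x$ and the labels are visible. Seeing $a_i$ in one row costs $c_i>0$. As in the experiments of [1], a feature may be a vector.

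The learner may buy any entries in any order, may return to old rows, and may randomise. Its total spending must never exceed the budget $B$. A *round* is a batch of entries chosen before any of them is seen.

**Candidate models.** A rejection model [2] is a pair of real functions $f=(h,g)$, with risk
$$R(f)=\mathbb E\big[\mathbf 1\{yh<0,\ g>0\}+\theta\,\mathbf 1\{g\le0\}\big].$$
The rejection cost $\theta\in(0,1/2)$ is fixed, and we put $v=\theta(1-\theta)$. Implicit constants depend only on $\theta$ unless indicated.

A *dictionary* is a list $f_1,\dots,f_M$ with $M\ge2$. Model $f_m$ depends only on $\hat x$ and on the features in a nonempty panel $S_m\subseteq[K]$. Panels may coincide, and every feature lies in some panel. Define
$$d_i=|\{m:i\in S_m\}|,\qquad C=\sum_i c_i,\qquad H=\sum_i c_i\ln d_i .$$

**Goal.** We assume that $R^*=\min_mR(f_m)\le\theta$, so the best model is no worse than always rejecting. The learner must output $\hat m$ such that $R(f_{\hat m})\le R^*+\varepsilon$ with probability at least $1-\delta$. Throughout, $\varepsilon\le\theta/8$ and $\delta\le1/8$.

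For given panels and costs, let $B^*$ be the infimum of the budgets $B$ such that every dictionary with these panels has a learner meeting the goal on every such distribution. Let $B_r$ be the same quantity for learners with at most $r$ rounds.

**Remark 1 (Scope of the lower bounds).** The lower bounds use a dictionary built from the panels, in which feature $i$ is a vector of $d_i$ signs. Particular dictionaries can be easier. Also, our benchmark is the best rejection risk, whereas the excess-risk theorems of [1] use the larger surrogate risk. For that benchmark we give only an upper bound (Proposition 1).

## 3. A Cost-Weighted Approach

The learner has three components.

**Prior.** Give model $m$ the weight
$$\pi_m=\frac1M+\sum_{i\in S_m}\frac{c_i}{C\,d_i},\qquad\text{so that}\quad\sum_m\pi_m=2. \tag{1}$$
The second term is the probability of reaching $m$ by drawing a feature in proportion to its cost, and then a uniform model that reads it.

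**Elimination.** Each round keeps the empirically best models up to a prescribed total weight. By (1), a set of small weight can read only a small total cost of low-degree features.

**Nomination.** The best model may be eliminated. To allow for this, each round records a random leader together with its current score. The output is the record with the lowest score.

The parameters are $\eta\in(0,1/2]$, $b>0$, and a grid $1\le x_1<\dots<x_J$ with $x_J\ge\ln M$. Put
$$u=\frac{2(v+\varepsilon)}{(1-\eta)^2\varepsilon^2},\qquad \mu_j=e^{-(1+\eta)x_j},\qquad n_j=\big\lceil u\big((1+2\eta)x_j+b\big)\big\rceil,\qquad n_0=0 .$$

> **Algorithm 1 (Cost-weighted elimination).** Initially all models are active. For $j=1,\dots,J$:
>
> 1. On rows $n_{j-1}+1,\dots,n_j$, buy every feature read by an active model.
> 2. Score each active model by its empirical risk on rows $1,\dots,n_j$.
> 3. In order of increasing score, assign to the active models consecutive half-open intervals of lengths $\pi_m$, starting at $0$.
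> 4. Draw a uniform point of $[0,\mu_j)$. If it lies in a model's interval, nominate that model and record its score.
> 5. Deactivate every model whose interval has right endpoint at least $\mu_j$.
>
> Return the nominee with the lowest recorded score.

## 4. Theoretical Analysis

We consider unlimited rounds first, then one round, and then the range between them. All proofs are in Appendix A.

### 4.1. Exploration with Unlimited Rounds

Two lemmas describe Algorithm 1 on any grid.

**Lemma 1 (Error).** *Algorithm 1 always returns a model. Its risk exceeds $R^*+\varepsilon$ with probability at most*
$$e^{-4v\eta^2b}+2e^{-b}\sum_je^{-\eta x_j}.$$

**Lemma 2 (Cost).** *Let $\varphi(x)=\sum_{i:\ln d_i>x}c_i+Ce^{-\eta x}$. This function is decreasing, and $\int_0^\infty\varphi=H+C/\eta$. Every run of Algorithm 1 costs at most*
$$Cn_1+\sum_{j=1}^{J-1}(n_{j+1}-n_j)\,\varphi(x_j).$$

On a fine grid, the last sum is close to $u\int\varphi$. No learner can improve on its leading term $uH$.

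**Theorem 1 (Minimax budget).** *For all panels and costs,*
$$B^*=\Theta\!\left(\frac{H+C\ln(1/\delta)}{\varepsilon^2}\right).$$
*Moreover, for every $\eta\in(0,1/2]$ there are $A,\varepsilon_0>0$, depending only on $\theta$ and $\eta$, such that for $\varepsilon\le\varepsilon_0$,*
$$(1-\delta-\eta)\,2vH-AC\ \le\ \varepsilon^2B^*\ \le\ (1+\eta)\,2vH+AC\ln(1/\delta). \tag{2}$$
*Algorithm 1 attains the upper bound with $O_\eta(\ln\ln(3M))$ rounds and $O_\eta(\varepsilon^{-2}\ln(M/\delta))$ rows.*

In particular, if $\varepsilon,\delta\to0$ and $\ln(1/\delta)=o(H/C)$, then
$$B^*=(1+o(1))\,\frac{2\theta(1-\theta)}{\varepsilon^2}\sum_i c_i\ln d_i .$$

**Remark 2 (Selecting $k$ features).** Zhao et al. suggest top-$k$ arm identification for choosing several features. That problem can be solved with $O(K\varepsilon^{-2}\ln(k/\delta))$ samples [5]. Joint quality is more expensive to optimise. With one model for each $k$-subset and unit costs, $H=K\ln\binom{K-1}{k-1}$.

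For this family, every model in the instances proving (2) is the Bayes rule of its panel, because the other information in the panel is independent noise. The lower bound in (2) therefore also applies to the Bayes-risk measure of feature quality used in [1].

### 4.2. Exploration with One Round

Uniform allocation in [1] uses one round. The best such design is governed by
$$H_1=\min_{w}\ \sum_i c_i\max_{m:\,i\in S_m}\ln\frac1{w_m},$$
where $w$ ranges over probability vectors on $[M]$.

**Theorem 2 (One-round budget).** *For all panels and costs, both budget estimates of Theorem 1 hold with $(B_1,H_1)$ in place of $(B^*,H)$.*

**Remark 3 (Sample alignment and budget alignment).** For the panels $\{1\},\dots,\{K\}$, Gibbs' inequality gives $H_1=\sum_ic_i\ln(C/c_i)$. The sample size of a feature should thus decrease logarithmically in its cost. The two rules of [1] instead equalise either the sample sizes or the amounts spent.

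Take $\delta=1/8$, $c_1=1$, and $c_i=K^{-2}$ for $i>1$. Then $B_1=O(\varepsilon^{-2})$. In one round, whatever the final decision rule, equal sample sizes require a budget of $\Omega(\varepsilon^{-2}\ln K)$ by (7) below. Equal spending requires $\Omega(\varepsilon^{-2}K)$ by (6).

### 4.3. Exploration with Limited Rounds

For $M\ge4$, put $L=\log_2M$, $\tau=\log_2L$, and
$$\rho_r(M)=\frac{L^{1/r}}{\min\{r,\ 1+\tau/r\}} .$$

**Theorem 3 (Price of $r$ rounds).** *Let $\delta=1/8$. For all $M\ge4$ and $r\ge1$,*
$$\sup\frac{B_r}{B^*}=\Theta\big(\rho_r(M)\big),$$
*where the supremum is over all costs and all families of at most $M$ panels. Consequently, $\Theta(\log\log M)$ rounds are necessary in the worst case, and always sufficient, to come within a constant factor of $B^*$.*

**Remark 4 (Why sharing requires more rounds).** With unshared features, $x/\varepsilon^2$ samples eliminate all but a fraction $e^{-\Omega(x)}$ of the bad models. The next round can then be exponentially longer at the same cost. In our example the models are the leaves of a tree, and each reads one feature per ancestor. The few surviving leaves still read almost all features high in the tree, so the cost of a row falls only like $1/x$.

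### 4.4. Exploration with Kernel Classes

The upper bound extends to the classes of [1]. Let candidate $m$ be the class $\mathcal F_m$ of pairs $(h,g)$ on panel $S_m$ whose RKHS norms are at most $\Lambda_m$, for a kernel bounded by $\kappa_m^2$. Let $R^{\rm surr}$ be the expectation of the surrogate loss of [2],
$$\max\Big\{1+\tfrac12(g-yh),\ \theta\big(1-\tfrac{g}{1-2\theta}\big),\ 0\Big\}.$$

**Proposition 1 (Kernel classes).** *A budget of*
$$O\Big(\varepsilon^{-2}\sum_ic_i\Big[\max_{m:\,i\in S_m}(\kappa_m\Lambda_m)^2+\ln\frac{d_i}{\delta}\Big]\Big)$$
*suffices to return, with probability at least $1-\delta$, a model $\hat f\in\bigcup_m\mathcal F_m$ satisfying*
$$R(\hat f)\le\min_m\inf_{f\in\mathcal F_m}R^{\rm surr}(f)+\varepsilon .$$

This is the form of guarantee given in [1], now for arbitrary panels and costs and without a gap assumption. Each feature pays only for the classes that read it. The procedure minimises a clipped, nonconvex loss. We claim neither computational efficiency nor optimality for this proposition.

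## 5. Related Work

**Best-arm identification.** For one unit-cost feature per model, the order in Theorem 1 is the classical $\Theta(K\varepsilon^{-2}\ln(1/\delta))$ of Even-Dar, Mannor and Mansour [3] and Mannor and Tsitsiklis [4]. Hassidim, Kupfer and Singer [6] study the leading constant, and Li and Cheung [7] allow unequal resource consumption. Measurements are not shared between arms in these problems, which corresponds to $H=0$.

Algorithm 1 descends from median elimination [3] and racing on common examples [16]. Its nomination step uses the idea behind Occam's hammer [17]: a random member of a set of large prior weight is unlikely to be a false discovery.

**Learning with costly features.** Budgeted acquisition of training features is studied in [8] for naive Bayes models. The closest earlier work known to us is that of Liu and Bubeck [9]. They find the most correlated subset of Gaussian coordinates while paying per coordinate, and give gap-dependent adaptive upper bounds and a nonadaptive lower bound. Castro, Lugosi and Savalle [10] study the corresponding detection problem. In active graphical model selection, sampling effort can depend on local graph degrees [11], with lower bounds in [12].

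Those works treat specific statistical models at unit cost. Our worst-case bounds do not subsume theirs. We know of no earlier characterisation for arbitrary panels and costs.

**Learning with limited adaptivity.** Agarwal et al. [13] and Jin et al. [14] obtain optimal sample complexity for arm identification with an iterated-logarithmic number of rounds. Geometric grids are standard in batched bandits [15]. Theorem 3 shows that sharing changes the round complexity. Our lower bounds use three standard tools: parity secret sharing, the truncated second moment method, and change of measure [18].

## 6. Conclusion

For finite dictionaries, the worst-case budget for feature exploration is a sum of separate charges, one for each feature. Up to constants, the charge depends only on the feature's cost, the number of models that read it, and the required accuracy and confidence. Reaching this budget can require $\log\log M$ rounds. It remains open to characterise the budget of an individual dictionary, and of deep cascades whose panels vary with the example.

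## Appendix A. Omitted Proofs

Section A.1 builds the hard dictionary and states two auxiliary lemmas. Sections A.2–A.4 prove the theorems, Sections A.5–A.6 prove the lemmas, and Section A.7 proves Proposition 1.

### A.1. Useful Lemmas

The Bernoulli divergence satisfies
$$\mathrm{kl}(p,q)=\int_p^q\frac{x-p}{x(1-x)}\,dx,\qquad \mathrm{kl}(p,q)\ge p\ln\frac1q-\ln2. \tag{3}$$

We also use the change-of-measure inequality [18, Lemma 1]. Suppose that two Bernoulli bandits $P,P'$ differ only in arm $m$, whose means are $z$ and $z'$. If $T_m$ counts the pulls of that arm, then every event $E$ determined by the run satisfies
$$\mathbb E_P[T_m]\,\mathrm{kl}(z,z')\ge\mathrm{kl}\big(P(E),P'(E)\big). \tag{4}$$

**The hard dictionary.** Given $z\in(0,1)^M$, generate a row as follows. There are no base features, and $y$ is a uniform sign. Independently for each $m$, draw $\xi_m\sim\mathrm{Bernoulli}(z_m)$. Then draw signs $(a_{i,m})_{i\in S_m}$, called *shares*, uniformly subject to
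$$\prod_{i\in S_m}a_{i,m}=y\,(1-2\xi_m).$$
Feature $i$ is the vector $(a_{i,m})_{m:\,i\in S_m}$. Model $m$ has $h_m=\prod_{i\in S_m}a_{i,m}$ and $g_m\equiv1$. Hence $R(f_m)=z_m$.

**Lemma 3 (Simulation).** *A run on this dictionary can be generated from $M$ independent streams of bits, stream $m$ being i.i.d. $\mathrm{Bernoulli}(z_m)$, and independent randomness whose law does not depend on $z$. Each stream is read in order. Let $T_m$ count the bits read from stream $m$, and let $N_i$ count the purchases of feature $i$. At all times,*
$$T_m\le N_i\qquad\text{for every }i\in S_m .$$
*The values of these counts after a round are determined once its batch has been chosen.*

Fix $p\in[\theta/2,\theta)$ and put $I=\mathrm{kl}(p,\theta)$. We use three laws for the streams.

- Under $P_0$, all bits have mean $\theta$.
- Under $P_m$, the bits of stream $m$ have mean $p$ instead.
- Under $P_m^n$, only the first $n$ bits of stream $m$ have mean $p$.

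The runs under $P_m$ and $P_m^n$ can be coupled to agree until bit $n+1$ of stream $m$ is read.

**Lemma 4 (A short prefix is hidden).** *Let $V$ be a set of $d\ge2$ models, and let $Q=\frac1d\sum_{m\in V}P_m^n$. For any learner, put*
$$\alpha=\max\Big\{\mathrm{TV}(Q,P_0),\ \frac1d\sum_{m\in V}P_m^n(\hat m=m)\Big\}.$$

*(a) If $0<\eta<1$ and $nI\le(1-\eta)\ln d$, then $\alpha\le d^{-\eta/4}+16/(\eta^2\ln d)$.*

*(b) If $n(\theta-p)^2/v\le\frac12\ln d$, then $\alpha\le d^{-1/4}$.*

### A.2. Proof of Theorem 1

**Upper bound.** Take $x_j=(1+\eta)^{j-1}$, stopping at the first $J$ with $x_J\ge\ln M$. This gives the stated number of rounds. Since $\eta x_j\ge\eta^2j$, we have $\sum_je^{-\eta x_j}\le\eta^{-2}$. Choose
$$b=\frac1{v\eta^2}\ln\frac4{\eta^2\delta}. \tag{5}$$
Lemma 1 then bounds the error probability by $\delta$. Also $n_J=O_\eta(\varepsilon^{-2}\ln(M/\delta))$.

Because $x_j\ge1$ and $\varphi$ decreases,
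$$n_{j+1}-n_j\le\big(u(1+2\eta)+\eta^{-1}\big)\eta x_j,\qquad \eta x_j\varphi(x_j)\le(1+\eta)\int_{x_j/(1+\eta)}^{x_j}\varphi .$$
These intervals of integration do not overlap. By Lemma 2, the cost is at most
$$Cn_1+(1+\eta)\big(u(1+2\eta)+\eta^{-1}\big)(H+C/\eta).$$

Taking $\eta=1/2$ gives the order bound. As $\varepsilon\to0$, the coefficient of $H/\varepsilon^2$ tends to $2v(1+\eta)(1+2\eta)/(1-\eta)^2$. Rescaling $\eta$ gives the upper bound in (2).

**Lower bound: the confidence term.** Run a correct learner on the hard dictionary. We bound every $\mathbb E_0N_i$ under the same law $P_0$, and then use $B\ge\sum_ic_i\mathbb E_0N_i$.

Fix $i$ and a model $m$ that reads it. One of the events $\{\hat m=m\}$ and $\{\hat m\ne m\}$ has $P_0$-probability at least $1/2$. In the first case change $z_m$ to $\theta+2\varepsilon$, and in the second change it to $\theta-2\varepsilon$.

Since $M\ge2$, the new instance has $R^*\le\theta$, and the chosen event is an error on it. By (3) and (4),
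$$\mathbb E_0N_i\ \ge\ \mathbb E_0T_m\ \ge\ \frac{\frac12\ln(1/\delta)-\ln2}{\mathrm{kl}(\theta,\theta\pm2\varepsilon)}\ =\ \Omega\Big(\frac{\ln(1/\delta)}{\varepsilon^2}\Big). \tag{6}$$

**Lower bound: the degree term.** Let $\eta\le1/8$ and $p=\theta-(1+\eta)\varepsilon$. Under $P_m$, the only correct answer is $m$. Fix $i$, let $V$ be the set of models reading it, and put $n=\lfloor(1-\eta)\ln d_i/I\rfloor$.

By Lemma 4(a), there is $d_0=d_0(\eta)\ge2$ such that $2\alpha\le\eta$ whenever $d_i\ge d_0$. Assume $d_i\ge d_0$.

For $m\in V$, the event $N_i\le n$ implies $T_m\le n$. On the latter event the coupled runs under $P_m^n$ and $P_m$ agree. Therefore
$$P_m^n(N_i\le n)\le P_m^n(\hat m=m)+P_m(\hat m\ne m)\le P_m^n(\hat m=m)+\delta .$$
Averaging over $V$ and passing from $Q$ to $P_0$ gives $P_0(N_i\le n)\le\delta+2\alpha\le\delta+\eta$. Hence
$$\mathbb E_0N_i\ge(1-\delta-\eta)(n+1)\ge(1-\delta-2\eta)\frac{\ln d_i}{I}.$$

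Summing over the features with $d_i\ge d_0$ yields
$$B\ge(1-\delta-2\eta)\,\frac{H-C\ln d_0}{I}.$$
By (3), $I\le(1+\eta)^2\varepsilon^2/(2p(1-p))$, and $p(1-p)\to v$ as $\varepsilon\to0$. Rescaling $\eta$ proves the lower bound in (2).

For the order bound, take $\eta=1/8$. This gives $H=O(\varepsilon^2B+C)$, while (6) gives $C\ln(1/\delta)=O(\varepsilon^2B)$. ∎

### A.3. Proof of Theorem 2

**Upper bound.** Let $w$ attain $H_1$, and take $b$ from (5). Score model $m$ on the first $\lceil u(\ln(1/w_m)+b)\rceil$ rows, and return the model with the lowest score. The required entries can be bought in one round, at cost at most $uH_1+C(ub+1)$.

By (10) below and a union bound, the probability that some model has risk above $R^*+\varepsilon$ and score at most $R^*+\eta\varepsilon$ is at most $e^{-b}$. By Hoeffding's inequality, a fixed best model scores above $R^*+\eta\varepsilon$ with probability at most $e^{-4v\eta^2b}$. These two probabilities sum to at most $\delta$.

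**Lower bound.** Use the hard dictionary with $p=\theta-(1+\eta)\varepsilon$, and put $w_m=P_0(\hat m=m)$. In one round, the counts $T_m$ and $N_i$ have the same law under every instance. Applying (3) and (4) from $P_m$ to $P_0$ gives
$$\mathbb EN_i\ \ge\ \mathbb ET_m\ \ge\ \frac{(1-\delta)\ln(1/w_m)-\ln2}{I}\qquad(i\in S_m). \tag{7}$$
Maximise over the models reading $i$, and sum with weights $c_i$. This gives $B\ge((1-\delta)H_1-C\ln2)/I$. We conclude as in A.2, using (6) for the order bound. ∎

### A.4. Proof of Theorem 3

Since $2^x/(1+x)$ is bounded away from zero for $x\ge0$, we have $\rho_r(M)=\Omega(1)$.

**Upper bound.** Take $\eta=1/2$ and $b$ from (5). Put
$$a=\lceil\tau/r\rceil+1,\qquad G=2^a\le4L^{1/r},\qquad \nu=\min\{r,a\}.$$
For each shift $s\in\{0,\dots,\nu-1\}$, consider the grid $x_j=2^{aj-s}$ for $1\le j\le r$. It satisfies $x_1\ge2$, $x_r\ge L\ge\ln M$ and $\sum_je^{-x_j/2}\le4$. By Lemma 1, Algorithm 1 is correct on each of these grids.

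The exponents $aj-s$ are distinct for distinct pairs $(j,s)$. Since $\varphi$ decreases,
$$\sum_s\sum_jx_j\varphi(x_j)\le\sum_{t\ge1}2^t\varphi(2^t)\le2(H+2C).$$
Also $\sum_sx_1\le2G$ and $n_{j+1}-n_j\le(2u+1)Gx_j$.

Averaging the bound of Lemma 2 over $s$ shows that some shift has cost
$$O\Big(\varepsilon^{-2}\Big[\frac G\nu(H+C)+C\Big]\Big).$$
Finally, $G/\nu\le4\rho_r(M)$, and Theorem 1 gives $B^*=\Omega((H+C)/\varepsilon^2)$.

**Lower bound.** For bounded $M$, the claim follows from $B_r\ge B^*$. We may therefore assume that $M$ is large.

*Step 1: the panels.* Take integers
$$0=\lambda_0<\lambda_1<\dots<\lambda_J\le L,\qquad\lambda_1\ge12\tau,$$
to be chosen in Step 4. Write $\bar\lambda_\ell=\max\{\lambda_\ell,1\}$.

There are $2^{\lambda_J}\le M$ models. At each level $\ell=0,\dots,J$, partition them into consecutive blocks of size $2^{\lambda_\ell}$. Each block has one feature, read by exactly the models in that block. The features of level $\ell$ have equal costs, summing to $1/\bar\lambda_\ell$.

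Then $H=J\ln2$ and $C\le J+1$. By Theorem 1, $B^*=O(J/\varepsilon^2)$.

*Step 2: the cost of crossing a level.* Use the hard dictionary with $p=\theta-2\varepsilon$. Set
$$u_0=\frac{v\ln2}{8\varepsilon^2},\qquad t_\ell=\lfloor u_0\lambda_\ell\rfloor .$$
For $\ell\ge1$, Lemma 4(b) applies to each block of level $\ell$ with $n=t_\ell$. It gives $\alpha\le2^{-\lambda_\ell/4}\le L^{-3}$. At level $0$ we have $t_0=0$, so the corresponding mixture equals $P_0$.

Draw $m$ uniformly, and run a correct $r$-round learner under $P_m$. Let $T(j)$ be the value of $T_m$ after round $j$, and let $j_\ell$ be the first round with $T(j)>t_\ell$. Define
$$Y_\ell=\min\{T(j_\ell),\,u_0\lambda_J\},$$
with $Y_\ell=0$ if there is no such round.

Condition on the level-$\ell$ block containing $m$, and let $i$ be its feature. Couple the run with a run under $P_m^{t_\ell}$. The two runs agree before round $j_\ell$, so they order the same batch in that round. By Lemma 3, the second run ends with $N_i\ge T(j_\ell)$.

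Averaged over $m$ in the block, the second run has the law $Q$ of Lemma 4. Hence
$$\mathbb E[Y_\ell\mid i]\le\mathbb E_Q\min\{N_i,u_0\lambda_J\}\le\mathbb E_0N_i+u_0L^{-2}\,\mathbf 1\{\ell\ge1\}.$$
Average over the blocks, multiply by $1/\bar\lambda_\ell$, and sum over the levels. Since $J\le L$,
$$\mathbb E\sum_{\ell=0}^J\frac{Y_\ell}{\bar\lambda_\ell}\ \le\ \sum_ic_i\mathbb E_0N_i+\frac{u_0}L\ \le\ B+\frac{u_0}L. \tag{8}$$

*Step 3: every level must be crossed.* Apply the coupling and Lemma 4(b) to the top block. This gives
$$\Pr\big(T(r)\le t_J\big)\le\delta+L^{-3}\le\tfrac12 .$$
Thus, with probability at least $1/2$, all the $j_\ell$ exist and $1\le j_0\le\dots\le j_J\le r$. On this event,
$$j_\ell=j_{\ell'}\quad\Longrightarrow\quad Y_\ell\ge u_0\lambda_{\ell'}, \tag{9}$$
because $T(j_{\ell'})\ge t_{\ell'}+1>u_0\lambda_{\ell'}$.

*Step 4: the choice of levels.* Suppose first that $r\le\sqrt\tau$. Take $J=r$, $\gamma=\lfloor L^{1/r}\rfloor$, and $\lambda_\ell=\gamma^\ell$ for $\ell\ge1$. For large $M$ we have $\gamma\ge\lfloor2^{\sqrt\tau}\rfloor\ge12\tau$, as required.

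There are $r+1$ levels and only $r$ rounds. On the event of Step 3, therefore, $j_\ell=j_{\ell+1}$ for some $\ell$. By (9), $Y_\ell/\bar\lambda_\ell\ge u_0\gamma$. Now (8) gives $B\ge u_0(\gamma/2-1/L)$, and so
$$B_r/B^*=\Omega(L^{1/r}/r)=\Omega(\rho_r(M)).$$

Suppose next that $r>\sqrt\tau$. Take $\lambda_\ell=2^{\ell-1}\lceil12\tau\rceil$ for $\ell\ge1$, with $J$ as large as possible. Then
$$\tau-\log_2\lceil12\tau\rceil\le J\le\tau .$$
Let $\Delta_j$ count the levels $\ell\ge1$ with $j_\ell=j$. These levels are consecutive. On the event of Step 3 we have $\sum_j\Delta_j=J$, so (9) and convexity give
$$\sum_{\ell=1}^J\frac{Y_\ell}{\lambda_\ell}\ \ge\ u_0\sum_{j=1}^r\big(2^{\Delta_j}-1\big)\ \ge\ u_0\,r\big(2^{J/r}-1\big).$$

The last expression is at least $u_0J\ln2$, so the term $u_0/L$ in (8) is negligible. With $x=J/r$, we obtain
$$\frac{B_r}{B^*}=\Omega\Big(\frac{2^x-1}{x}\Big)=\Omega\Big(\frac{2^x}{1+x}\Big).$$
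For large $M$,
$$2^x\ge L^{1/r}\lceil12\tau\rceil^{-1/\sqrt\tau}\ge\tfrac12L^{1/r},\qquad 1+x\le1+\tau/r\le2\min\{r,1+\tau/r\}.$$
The ratio is again $\Omega(\rho_r(M))$. ∎

### A.5. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Define empirical risks $\hat R_n$ on the first $n$ rows of the complete table, whether or not their entries are bought. Call a model *misleading at $n$* if its risk exceeds $R^*+\varepsilon$ and its empirical risk is at most $R^*+\eta\varepsilon$.

Losses lie in $[0,1]$, and $x(1-x)\le v+\varepsilon$ for $0\le x\le\theta+\varepsilon$. The Chernoff–Hoeffding bound and (3) therefore give
$$\Pr(m\text{ is misleading at }n)\le e^{-n\,\mathrm{kl}(R^*+\eta\varepsilon,\ R^*+\varepsilon)}\le e^{-n/u}. \tag{10}$$

Given the table, model $m$ is nominated in round $j$ with probability at most $\pi_m/\mu_j$. The probability that some nominee is misleading when nominated is thus at most
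$$\sum_j\sum_m\frac{\pi_m}{\mu_j}e^{-n_j/u}\le2e^{-b}\sum_je^{-\eta x_j}.$$

Fix a best model $f^*$. By Hoeffding's lemma,
$$\exp\big(4\eta\varepsilon\,n(\hat R_n(f^*)-R^*)-2n\eta^2\varepsilon^2\big)$$
is a nonnegative supermartingale in $n$, starting at $1$. Its maximal inequality gives
$$\Pr\big(\exists n\ge n_1:\ \hat R_n(f^*)>R^*+\eta\varepsilon\big)\le e^{-2n_1\eta^2\varepsilon^2}\le e^{-4v\eta^2b}.$$

Every weight is at least $1/M\ge\mu_J$, so $f^*$ is deactivated in some round $j$. In that round, the intervals of $f^*$ and its predecessors cover $[0,\mu_j)$. A model is therefore nominated with score at most $\hat R_{n_j}(f^*)$.

Outside the two exceptional events, the output has recorded score at most $R^*+\eta\varepsilon$ and was not misleading when nominated. Its risk is then at most $R^*+\varepsilon$. ∎

*Proof of Lemma 2.* The properties of $\varphi$ follow from its definition. The first round costs $Cn_1$.

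Let $U$ be the set of features bought in round $j+1$. Each is read by a model that survived round $j$, and these models have total weight below $\mu_j$. By (1),
$$\sum_{i\in U}\frac{c_i}{Cd_i}\le\mu_j .$$
The features of $U$ with $\ln d_i\le x_j$ therefore cost at most $Ce^{x_j}\mu_j=Ce^{-\eta x_j}$ in total. Adding the remaining features bounds the cost of a row by $\varphi(x_j)$. Active sets only shrink, so no purchases on earlier rows are needed. ∎

### A.6. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Generate the labels in advance, and process each batch in a fixed order. When a share of model $m$ in some row is revealed for the first time, proceed as follows.

- If another share of $m$ in that row is still unseen, answer with a fresh uniform sign.
- Otherwise, read the next bit of stream $m$, use it as $\xi_m$ for that row, and answer with the sign forced by the product constraint.

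Any proper subset of a model's shares is uniform, and is independent of $y$, of $\xi_m$, and of the other models' shares. By induction, each answer has the correct conditional law given the past.

A bit of stream $m$ is read exactly when its panel is completed in some row. Both statements about the counts follow. ∎

*Proof of Lemma 4.* Let $W_m=dP_m^n/dP_0$. Under $P_0$, these variables are i.i.d. with mean $1$.

(a) The log-likelihood ratio of one bit takes two values, which differ by at most $(\theta-p)/(p(1-p))$. Under $\mathrm{Bernoulli}(p)$, it has mean $I$ and variance at most
$$\frac{(\theta-p)^2}{p(1-p)}\le\frac{2(\theta-p)^2}{v}\le4I,$$
where the last step uses (3). Chebyshev's inequality gives
$$\beta:=P_m^n\big(W_m>d^{1-\eta/2}\big)\le\frac{4nI}{(\frac\eta2\ln d)^2}\le\frac{16}{\eta^2\ln d}.$$

Put $W_m'=W_m\mathbf 1\{W_m\le d^{1-\eta/2}\}$. Then $\mathbb E_0W_m'=1-\beta$ and $\mathrm{Var}_0W_m'\le d^{1-\eta/2}$. By independence,
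$$2\,\mathrm{TV}(Q,P_0)=\mathbb E_0\Big|\frac1d\sum_{m\in V}W_m-1\Big|\le d^{-\eta/4}+2\beta .$$
Also $P_m^n(\hat m=m)\le\beta+d^{1-\eta/2}P_0(\hat m=m)$. The average of this bound over $V$ is at most $\beta+d^{-\eta/2}$.

(b) Here $\mathbb E_0W_m^2=(1+(\theta-p)^2/v)^n\le\sqrt d$. Independence gives $2\,\mathrm{TV}(Q,P_0)\le d^{-1/4}$. By Cauchy–Schwarz and concavity,
$$\frac1d\sum_{m\in V}P_m^n(\hat m=m)\le\frac1d\sum_{m\in V}\sqrt{\sqrt d\;P_0(\hat m=m)}\le d^{-1/4}.\qquad∎$$

### A.7. Proof of Proposition 1

Clip the surrogate loss at $1$, and write $\bar R$ and $\hat R_n$ for its expected and empirical values. Then $R\le\bar R\le R^{\rm surr}$. Minimisers of $\bar R$ and $\hat R_n$ exist in each class, by weak compactness of RKHS balls and dominated convergence.

The clipped loss is $O(1)$-Lipschitz in $(h,g)$. Symmetrisation and vector contraction [19] give
$$\mathbb E\sup_{\mathcal F_m}(\bar R-\hat R_n)\le\sqrt{D_m/n},\qquad D_m=O\big((\kappa_m\Lambda_m)^2\big).$$
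By McDiarmid's inequality and $2(s-t)_+^2\ge s^2-2t^2$ for $s,t\ge0$,
$$\Pr\Big(\sup_{\mathcal F_m}(\bar R-\hat R_n)>\varepsilon/2\Big)\le e^{2D_m}e^{-n\varepsilon^2/4}. \tag{11}$$

Run Algorithm 1 with $\eta=1/2$, $u=4/\varepsilon^2$ and $b$ from (5). Score each class by its least empirical loss, and let the nominee be the corresponding minimiser. In (1), in $\varphi$ and in the grid of A.2, replace $d_i$ and $M$ by
$$\tilde d_i=\sum_{m:\,i\in S_m}e^{2D_m},\qquad \tilde M=\sum_me^{2D_m}.$$

Then $\sum_me^{2D_m}\pi_m=2$, so (11) replaces (10) in the proof of Lemma 1 with the same resulting bound. The score of the best class is at most the empirical loss of its population minimiser, so the rest of that proof also applies. With probability at least $1-\delta$, the output is therefore $\varepsilon$-optimal for $\bar R$.

The proof of Lemma 2 is unchanged. The computation in A.2 bounds the cost by $O(\varepsilon^{-2}\sum_ic_i\ln(\tilde d_i/\delta))$. The claim follows from $\ln\tilde d_i\le\ln d_i+2\max_{m:\,i\in S_m}D_m$. ∎
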